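\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cP{{\mathcal P}}
\def\fin{{\mathrm{fin}}}
\def\cl{\operatorname{cl}}
\def\bphi{{\boldsymbol\phi}}
\def\blam{{\boldsymbol\lambda}}
\def\bu{{\bf u}}
\def\done{\hspace*{\fill}$\blacksquare$\par}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{On the hereditary existence of the maxent distribution under arbitrary moment inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ishwar and Moulin showed that a closed convex family of densities with a member of finite entropy has a maximum entropy (maxent) member if it obeys a stabilizing moment constraint. Their conclusion is hereditary: it survives any further closed convex constraints that leave a member of finite entropy. Necessary and sufficient conditions for this hereditary property are derived here. They hold for any number of moment inequalities with arbitrary measurable moment functions on $\R^d$, provided only that some feasible density has finite entropy and none has entropy $+\infty$. For a closed family on which entropy is defined and less than $+\infty$, the property holds exactly when the expectation of some function $\psi$ with $e^{-\psi}$ integrable is finite and upper semicontinuous on the members of finite entropy. Otherwise a single additional, strictly feasible moment constraint destroys existence. For finitely many moment functions, the maxent density exists for all supports and bounds compatible with finite entropy exactly when every strictly positive combination of the functions has a finite partition function. For any number of convex moment functions on a convex support, it exists exactly when the supremum of the entropy is finite.
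\end{abstract}

\section{Introduction}

Suppose that a prior for an unknown signal has to be chosen from bounds on some of its generalized moments, and that the maxent principle is used to make the choice. Such a list of bounds is seldom final, because later measurements add to it. One therefore wants to know whether the maxent distribution exists, and also whether it will still exist after the list has grown. On a support of infinite volume both can fail. A vanishing amount of probability, spread over a very large set, can carry a fixed amount of entropy that is lost in the limit.

The main existence theorem of Ishwar and Moulin \cite[Theorem~3.5]{IM} excludes this by two assumptions. The convex family must be $\mathcal L^1$--closed, and it must keep bounded the expectation of a \emph{stable} function, that is, a function $\psi$ with $e^{-\lambda\psi}$ integrable for all $\lambda>0$. Their corollary for moment inequalities requires finitely many moment functions, all bounded below and one of them stable. These assumptions pass to closed convex subfamilies, so they give existence in a hereditary sense. They are not necessary for it. We determine the exact condition, with no closedness assumption, no bound on the moment functions and no limit on their number.

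Csisz\'ar \cite{Cs75,Cs84} and Tops{\o}e \cite{Top} showed that optimizing sequences in a convex family converge, and Harremo\"es and Tops{\o}e \cite{HT} studied the loss of entropy in the limit on countable alphabets. For finitely many equality constraints and a $\sigma$--finite reference measure, Csisz\'ar and Mat\'u\v{s} \cite{CM} settled existence at a given moment vector: when the optimal value is finite, a solution exists exactly when an extended exponential family meets the constraint set. Nonexistence for polynomial moments is analyzed in \cite{Junk,HLT}. Infinitely many constraints are treated by L\'eonard \cite{Leo}, for a finite reference measure and exponentially integrable moment functions, and by Tabri \cite{Tabri}, for I--projections under a tail condition. Our main theorem allows infinitely many constraints together with infinite volume, and includes a converse.

On the side of continuity, sufficient conditions for the convergence of differential entropies are collected in \cite{God}. The closest precedent that we know for our criterion on closed families is due to Shirokov \cite[Proposition~4]{Shi}. He relates the continuity of the von Neumann entropy, together with that of a relative entropy, to the continuity of an energy having a finite partition function. That entropy is lower semicontinuous, whereas differential entropy is semicontinuous in neither direction.

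Our converse is in the spirit of James' theorem \cite{James}, and its main tool is Simons' inequality \cite{Simons}. The idea that attainment forces continuity along monotone sequences is familiar from the theory of risk measures \cite{JST}. The James--type theorems for convex functions \cite{SR,PT} deduce relative weak compactness of level sets from attainment under all continuous linear perturbations. They do not answer the present question, which concerns closedness of the level sets. Indeed, all such perturbations can attain their optimum while the hereditary property fails (Remark~\ref{rem:pareto}).

Section~\ref{sec:back} fixes the terminology. Section~\ref{sec:main} states the main theorem, followed by explicit criteria for finitely many, countably many nonnegative, and convex moment functions. The proofs are in the appendices.

\section{Background and problem statement}\label{sec:back}

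{\bf Notation:} All sets and functions are Lebesgue measurable, and $|A|$ is the volume of $A$. We fix $S\subseteq\R^d$ with $0<|S|\le\infty$ and write $\cP$ for the set of probability density functions (pdfs) on $S$. Topological terms applied to pdfs refer to the $\mathcal L^1$ norm. Expectation, differential entropy and cross--entropy are
\[
\E_\pi[\phi]=\int\phi\,\pi,\qquad h(\pi)=-\int\pi\ln\pi,\qquad D(\pi\|\rho)=\int\pi\ln\frac{\pi}{\rho}.
\]
The binary entropy function is $H_2$. For $F\subseteq\cP$ and $c\in\R$ put
\[
F_\fin:=\Big\{\pi\in F:\int\pi|\ln\pi|<\infty\Big\},\qquad
F_c:=\{\pi\in F_\fin:h(\pi)\ge c\},\qquad
h(F):=\sup_{F_\fin}h .
\]

Let $\Gamma$ be an index set of any cardinality. Given moment functions $\phi_\gamma:S\to\R$ and bounds $u_\gamma\in\R$, the feasible family is
\begin{equation}\label{eq:omega}
\Omega=\Omega(\bu):=\{\pi\in\cP:\ \E_\pi|\phi_\gamma|<\infty\ \text{and}\ \E_\pi[\phi_\gamma]\le u_\gamma\ \text{for all }\gamma\in\Gamma\}.
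\end{equation}
It is convex but need not be closed. An equality constraint is a pair of inequalities. If each $\phi_\gamma$ is bounded below, Fatou's lemma shows that $\Omega$ is closed. Conversely, by the Hahn--Banach theorem, every closed convex subset of $\cP$ has the form \eqref{eq:omega} with bounded $\phi_\gamma$.

\begin{definition}[Maxent pdf]
A maxent pdf of a convex family $F$ is a $\pi\in F_\fin$ such that $h(\pi)\ge h(\rho)$ for every $\rho\in F$ whose entropy is defined. We call $F$ \emph{proper} if $F_\fin\neq\emptyset$ and no member of $F$ has entropy $+\infty$.
\end{definition}

Only a proper family can have a maxent pdf, and by strict concavity it has at most one.

\begin{definition}[Hereditary maxent property]
A convex family $F$ with $F_\fin\ne\emptyset$ has the hereditary maxent property if $F\cap G$ has a maxent pdf for every closed convex $G\subseteq\cP$ that meets $F_\fin$.
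\end{definition}

Taking $G=\cP$ shows that $F$ itself then has a maxent pdf. Our problem is to decide which families \eqref{eq:omega} have this property. The answer uses two notions.

\begin{definition}[Normalizable implied constraints]
A function $\psi:S\to(-\infty,+\infty]$ is \emph{normalizable} if $\int_S e^{-\psi}<\infty$. Let $\Psi(F)$ be the set of normalizable $\psi$ such that $\E_\rho|\psi|<\infty$ and $\E_\rho[\psi]\le0$ for all $\rho\in F_\fin$. For $\pi\in\cP_\fin$ put
\[
\sigma_F(\pi):=\sup_{\psi\in\Psi(F)}\E_\pi[\psi].
\]
These expectations exist in $(-\infty,+\infty]$ by Fact~\ref{fact:gibbs}.
\end{definition}

\begin{definition}[Tame family]
The family $\Omega$ is \emph{tame} if, for each $c\in\R$ and each $\gamma\in\Gamma$, the quantities $\int\pi|\ln\pi|$ and $\E_\pi|\phi_\gamma|$ are bounded on $\Omega_c$. No uniformity in $c$ or $\gamma$ is required.
\end{definition}

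\section{Necessary and sufficient conditions for existence}\label{sec:main}

The following theorem, proved in Appendix~\ref{app:main}, is the main result.

\begin{theorem}[Hereditary existence -- arbitrary constraints]\label{thm:main}
Let $\Omega$ be a proper family of the form \eqref{eq:omega}. The following are equivalent.
\begin{itemize}
\item[(a)] $\Omega$ has the hereditary maxent property.
\item[(b)] $\Omega$ is tame, and $\{\pi\in\Omega:\E_\pi[\phi]\le v\}$ has a maxent pdf for every $\phi:S\to[0,\infty)$ and every real $v>\inf_{\pi\in\Omega_\fin}\E_\pi[\phi]$.
\item[(c)] $h(\Omega)<\infty$, and $\Omega_c$ is closed for every $c\in\R$.
\item[(d)] $\Omega$ is tame, $\sigma_\Omega=0$ on $\Omega_\fin$, and $\sigma_\Omega=+\infty$ on $\cP_\fin\setminus\Omega$.
\end{itemize}
\end{theorem}

Condition (d) takes the place of both closedness and the stabilizing constraint. It asks that each feasible pdf of finite entropy nearly saturate some normalizable implied constraint, and that each infeasible one violate such constraints by arbitrarily large amounts. For closed families, which are the setting of \cite{IM}, the statement simplifies and a single function suffices.

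\begin{theorem}[Hereditary existence -- closed families]\label{thm:closed}
Let $F\subseteq\cP$ be closed and convex with $F_\fin\neq\emptyset$. Suppose that $h(\pi)$ is defined and less than $+\infty$ for every $\pi\in F$. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ has the hereditary maxent property.
\item[(ii)] $\{\pi\in F:\E_\pi[\phi]\le v\}$ has a maxent pdf for every $\phi:S\to[0,\infty)$ and every real $v>\inf_{\pi\in F_\fin}\E_\pi[\phi]$.
\item[(iii)] The restriction of $h$ to $F_\fin$ is upper semicontinuous.
\item[(iv)] For each $\pi\in F_\fin$ and $\epsilon>0$ there is a $\psi\in\Psi(F)$ with $\E_\pi[\psi]>-\epsilon$.
\item[(v)] There is a normalizable $\psi$ such that $\pi\mapsto\E_\pi[\psi]$ is a finite, upper semicontinuous function on $F_\fin$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:IM}
Both existence theorems of \cite{IM} are cases of (iv)$\Rightarrow$(i). If $|S|<\infty$, take $\psi=0$. If $\psi$ is stable and $L\le\E_\pi[\psi]\le u$ on $F$, take $(\psi-u)/k$ with $k$ large. In both cases Fact~\ref{fact:gibbs} gives the assumption on $h$.
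\end{remark}

\begin{remark}[The extension is strict]
Let $F$ consist of the pdfs of those $X>0$ that have the same law as $1/X$ and satisfy $\E|\ln X|\le1$. This family is closed and convex, and $\E[\ln X]=0$ on it. The functions $\psi_k(x)=\ln x+(|\ln x|-1)/k$ are normalizable, with expectations in $[-1/k,0]$. So $F$ has the hereditary maxent property.

However, no stable $\psi$ satisfies $|\E_\pi[\psi]|\le C$ on $F$. Let $\tau_n^{\pm}$ be the pdf of $e^{\pm U}$ with $U$ uniform on $[n-1,n]$, and let $\tau_n=(\tau_n^++\tau_n^-)/2$. Both $\tau_1$ and $(1-\frac1{2n})\tau_1+\frac1{2n}\tau_n$ lie in $F$, so such a $\psi$ would have $\E_{\tau_n}[\psi]\le4Cn$. Since $h(\tau_n^\pm)=\pm(n-\frac12)$, Fact~\ref{fact:gibbs} applied to $\lambda\psi$ and to $\psi$ gives $\E_{\tau_n^+}[\psi]\ge n/\lambda-O(1)$ and $\E_{\tau_n^-}[\psi]\ge-n-O(1)$. Hence $8C\ge1/\lambda-1$ for all $\lambda>0$, which is impossible.
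\end{remark}

\begin{remark}[Existence need not be hereditary]\label{rem:pareto}
Let $S=[1,\infty)$ and $F=\{\pi:\E_\pi[\ln x]\le1\}$. For every bounded $b$ there is a $\lambda>1$ for which the pdf proportional to $x^{-\lambda}e^{-b(x)}$ meets the constraint with equality. By Fact~\ref{fact:gibbs} this pdf maximizes $h(\pi)-\E_\pi[b]$ over $F$. In particular $F$ has a maxent pdf.

Now mix the uniform pdfs on $[1,2]$ and $[e^n/2,e^n]$, giving the second one weight $1/(2n)$. The mixtures lie in $F$, have entropy at least $(n-\ln2)/(2n)$, and converge to a pdf of entropy $0$. Thus (iii) fails, and one more strictly feasible constraint destroys existence. The two theorems above therefore characterize hereditary existence, which is stronger than existence in a single family.
\end{remark}

We next give conditions on the moment functions alone. The proofs are in Appendix~\ref{app:finite}.

\begin{definition}[Jointly stable functions]
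A nonempty finite family $\{\phi_\gamma\}$, or a countable family of nonnegative functions, is \emph{jointly stable} if $\sum_\gamma\lambda_\gamma\phi_\gamma$ is normalizable whenever all the $\lambda_\gamma$ are strictly positive.
\end{definition}

\begin{theorem}[Finitely many constraints]\label{thm:finite}
Let $\Gamma$ be finite and nonempty. The following are equivalent.
\begin{itemize}
\item[(i)] $\{\phi_\gamma\}$ is jointly stable.
\item[(ii)] Every $\Omega(\bu)$ with a member of finite entropy has the hereditary maxent property.
\item[(iii)] For every $\bu$ and every $T\subseteq S$, the family $\{\pi\in\Omega(\bu):\pi=0\text{ off }T\}$ has a maxent pdf whenever it has a member of finite entropy.
\end{itemize}
In that case the maxent pdf of $\Omega(\bu)$ has the form
\begin{equation}\label{eq:exp}
\pi_{ME}={\bf 1}_{S_{ME}}\exp\Big\{-\alpha-\sum_\gamma\lambda_\gamma\phi_\gamma\Big\},\qquad
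\lambda_\gamma\ge0,\quad\lambda_\gamma(\E_{\pi_{ME}}[\phi_\gamma]-u_\gamma)=0,
\end{equation}
and every member of $\Omega(\bu)_\fin$ vanishes off $S_{ME}$.
\end{theorem}

\begin{corollary}[Countably many constraints]\label{cor:count}
Let $\Gamma$ be countable and nonempty, and let all $\phi_\gamma$ be nonnegative. Then (i) and (ii) of Theorem~\ref{thm:finite} are equivalent.
\end{corollary}

\begin{remark}
A stable function together with finitely many functions bounded below is jointly stable, so Theorem~\ref{thm:finite} contains \cite[Corollary~3.6]{IM}. The pair $x_1^2-x_2$, $x_2^2-x_1$ on $\R^2$ is jointly stable although neither function is stable or bounded below. The point of the theorem is the equivalence. Existence under (i) is in line with the duality theory of \cite{CM}, and exponential forms without strict feasibility are known \cite{Cs75,CM}.
\end{remark}

\begin{remark}
For nonempty $\Gamma$ of any cardinality, (ii) holds as soon as each $\phi_\gamma$ belongs to some finite jointly stable subfamily. Indeed $\Omega$ is then proper whenever $\Omega_\fin\ne\emptyset$, $h(\Omega)<\infty$, and each $\Omega_c$ is an intersection of closed sets, so Theorem~\ref{thm:main}(c) applies.
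\end{remark}

In \cite{IM}, convex coercive functions serve as examples of stable functions. If all the moment functions are convex, coercivity of some finite combination turns out to be necessary and sufficient for existence in the given family. The proof, in Appendix~\ref{app:convex}, relies on the log--concave projection of D\"umbgen, Samworth and Schuhmacher \cite{DSS}.

\begin{theorem}[Convex constraints]\label{thm:convex}
Let $S$ and all the $\phi_\gamma$ be convex, let $\Gamma$ be arbitrary, and suppose that $\Omega_\fin\ne\emptyset$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Omega$ has a maxent pdf.
\item[(ii)] $h(\Omega)<\infty$.
\item[(iii)] Some finite nonnegative combination of the $\phi_\gamma$ is at least $a\|x\|-a'$ almost everywhere on $S$, where $a>0$ and $a'\in\R$.
\end{itemize}
The maxent pdf is then log--concave.
\end{theorem}

\appendices

\section{Preliminaries}

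\begin{fact}[Cross--entropy, see \cite{Pinsker}]\label{fact:gibbs}
$D$ is nonnegative and jointly lower semicontinuous, and $D(\pi\|q)\ge\frac12\|\pi-q\|_1^2$. The negative part of $\ln(\pi/q)$ has $\pi$--expectation at most $1$. Consequently, if $Z=\int_Se^{-\psi}\in(0,\infty)$ and $q=e^{-\psi}/Z$, and if either $\pi\in\cP_\fin$ or $\E_\pi|\psi|<\infty$, then $\E_\pi[\psi]\in(-\infty,\infty]$ and $h(\pi)\in[-\infty,\infty)$ are defined, and
\begin{equation}\label{eq:gibbs}
D(\pi\|q)=\E_\pi[\psi]+\ln Z-h(\pi).
\end{equation}
\end{fact}

\begin{fact}[Mixtures]\label{fact:mix}
If $\pi,\rho\in\cP_\fin$, $0<t<1$ and $m=t\pi+(1-t)\rho$, then $m\in\cP_\fin$ and
\begin{equation}\label{eq:mix}
h(m)-th(\pi)-(1-t)h(\rho)=tD(\pi\|m)+(1-t)D(\rho\|m)\in[0,H_2(t)].
\end{equation}
If $\rho\in\cP_\fin$ and a pdf $\pi$ satisfies $\pi\le C\rho$, then $\pi\in\cP_\fin$.
\end{fact}

The last assertion follows from $\pi|\ln\pi|\le C\rho|\ln(C\rho)|+{\bf 1}_{\{C\rho>1/e\}}$.

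\begin{fact}[Csisz\'ar and Tops{\o}e \cite{Cs75,Top}]\label{fact:center}
Let $K\subseteq\cP_\fin$ be nonempty and convex, let $b$ be bounded, and put $f(\pi)=h(\pi)-\E_\pi[b]$. If $V=\sup_Kf<\infty$, then all maximizing sequences converge to one pdf $r$, and
\[
f(\pi)+D(\pi\|r)\le V\qquad\text{for all }\pi\in K.
\]
\end{fact}

\emph{Proof:} We recall the argument. By \eqref{eq:mix}, for $\pi,\rho\in K$,
\[
V\ge tf(\pi)+(1-t)f(\rho)+tD(\pi\|m)+(1-t)D(\rho\|m).
\]
With $t=1/2$ this gives $\|\pi-\rho\|_1^2/8\le V-(f(\pi)+f(\rho))/2$, which proves the first claim. With $t=1/n$ and $f(\rho)\ge V-n^{-2}$ it gives $f(\pi)+D(\pi\|m)\le V+1/n$. Here $m\to r$ as $n\to\infty$, and lower semicontinuity gives the second claim. \done

\begin{fact}[Simons' inequality \cite{Simons}]\label{fact:simons}
Let $(f_k)$ be a uniformly bounded sequence of real functions on a nonempty set $K$. Suppose that $\sum_kp_kf_k$ attains its supremum on $K$ whenever $p_k\ge0$ and $\sum_kp_k=1$. Then
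\[
\sup_K\limsup_kf_k\ \ge\ \inf\Big\{\sup_Kf:\ f\text{ a finite convex combination of the }f_k\Big\}.
\]
\end{fact}

\section{Proof of the hereditary existence theorems}\label{app:main}

\subsection{The upper envelope of entropy}

Let $F$ be convex with $F_\fin\neq\emptyset$ and $h(F)<\infty$. For $\pi\in\cP$ define
\[
\bar h(\pi):=\sup\{c:\pi\in\cl F_c\},\qquad\sup\emptyset:=-\infty .
\]
This is the upper semicontinuous envelope of the concave function that equals $h$ on $F_\fin$ and $-\infty$ elsewhere in $\mathcal L^1$. Let $\mathcal B$ be the set of bounded $b$ with $\E_\rho[b]\ge h(\rho)$ for all $\rho\in F_\fin$. On $\cP$, every continuous affine functional of $\mathcal L^1$ is the expectation of a bounded function. The Fenchel--Moreau theorem therefore gives
\begin{equation}\label{eq:FM}
\bar h(\pi)=\inf_{b\in\mathcal B}\E_\pi[b].
\end{equation}
In particular $\bar h$ is concave. For each $b\in\mathcal B$, Fact~\ref{fact:center} supplies a pdf $r_b$ with
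\begin{equation}\label{eq:rb}
h(\rho)\le\E_\rho[-\ln r_b]=h(\rho)+D(\rho\|r_b)\le\E_\rho[b],\qquad\rho\in F_\fin.
\end{equation}

The next formula gives the exact amount of entropy that can be lost at $\pi$. It plays a role like that of the singular term in the extended entropy of \cite{Leo}.

\begin{proposition}\label{prop:env}
For $F$ as above and every $\pi\in\cP_\fin$, $\ \bar h(\pi)=h(\pi)-\sigma_F(\pi)$.
\end{proposition}

\emph{Proof:} Let $\psi\in\Psi(F)$, with $q$ and $Z$ as in Fact~\ref{fact:gibbs}. By \eqref{eq:gibbs}, $D(\cdot\|q)\le\ln Z-c$ on $F_c$, and hence on $\cl F_c$. For $\pi\in\cl F_c$ this reads $c\le h(\pi)-\E_\pi[\psi]$. Thus $\bar h(\pi)\le h(\pi)-\sigma_F(\pi)$.

Conversely, let $b\in\mathcal B$. The function $\psi=-\ln r_b-b$ is normalizable, and it lies in $\Psi(F)$ by \eqref{eq:rb}. By \eqref{eq:gibbs}, $\E_\pi[\psi]\ge h(\pi)-\E_\pi[b]$. Taking the supremum over $b$ and using \eqref{eq:FM} gives $\sigma_F(\pi)\ge h(\pi)-\bar h(\pi)$. \done

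\subsection{Proof of Theorem~\ref{thm:main}: (a) implies (b)}

The set $\{\pi:\E_\pi[\phi]\le v\}$ is closed and convex, so only tameness needs proof. Let $N(\pi)$ be either $\E_\pi|\phi_\gamma|$ or $\int\pi\ln(1+1/\pi)$. In both cases $N$ is finite on $\Omega_\fin$, and
\begin{equation}\label{eq:N}
\rho\ge a\pi,\quad0<a\le1\quad\Longrightarrow\quad N(\rho)\ge aN(\pi).
\end{equation}
In the second case this holds because $t\ln(1+1/t)$ is increasing, concave and zero at $0$. In that case also $\int\pi|\ln\pi|\le2N(\pi)-h(\pi)$. It thus suffices to bound $N$ on each $\Omega_c$.

Suppose that $N$ is unbounded on $\Omega_c$. Then $\Omega_\fin$ has more than one member, so by strict concavity it contains $\alpha$ and $\beta$ with $h(\alpha)<h(\beta)$. Choose $s\in(0,1/4)$ such that
\[
\kappa:=(1-2s)(h(\beta)-h(\alpha))-H_2(2s)>0 .
\]
For $n\ge1$ let $s_n=s2^{-n}$, and choose $a_n\in(0,s_n]$ such that
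\begin{equation}\label{eq:an}
\tfrac12a_n|h(\alpha)-c|+H_2(a_n/2)<\tfrac12\kappa s_n .
\end{equation}
Then choose $\pi_n\in\Omega_c$ with $N(\pi_n)\ge n/a_n$. For $z\in[0,1]^{\mathbb N}$ put
\[
\rho_z:=\alpha+\sum_nz_n\big[s_n(\beta-\alpha)+a_n(\pi_n-\alpha)\big].
\]
Each $\rho_z$ is a countable mixture of members of $\Omega$ in which $\alpha$ has weight at least $1-2s$. The set $G$ of all $\rho_z$ is a continuous affine image of a compact cube, so it is closed and convex. It contains $\alpha$. By (a), $\Omega\cap G$ has a maxent pdf $\rho_z$.

We claim that $z_n>1/2$ for every $n$. If not, obtain $z'$ from $z$ by adding $1/2$ to a coordinate $z_n\le1/2$. Since $\rho_{z'}\le\rho_z+\beta+\pi_n$, the pdf $\rho_{z'}$ has finite entropy and integrates every $|\phi_\gamma|$. By Fubini's theorem it satisfies all the constraints, so $\rho_{z'}\in\Omega_\fin\cap G$.

Write $\rho_z=(1-2s)\alpha+2s\tau$, where $\tau\in\cP_\fin$ by Fact~\ref{fact:mix}. The function $f(t)=h(\rho_z+t(\beta-\alpha))$ is concave on $[0,1-2s]$, and \eqref{eq:mix} gives $f(1-2s)-f(0)\ge\kappa$. Hence $\rho':=\rho_z+\frac12s_n(\beta-\alpha)$ satisfies
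\[
h(\rho')\ge h(\rho_z)+\tfrac12\kappa s_n .
\]
With $a=a_n/2$ we have $\rho'-a\alpha=\rho_{z'}-a\pi_n\ge0$. So $\rho'=(1-a)\tau'+a\alpha$ and $\rho_{z'}=(1-a)\tau'+a\pi_n$ for one $\tau'\in\cP_\fin$. By \eqref{eq:mix} and \eqref{eq:an},
\[
h(\rho_{z'})\ge h(\rho')+a(c-h(\alpha))-H_2(a)>h(\rho_z).
\]
This contradicts maximality and proves the claim.

It follows that $\rho_z\ge\frac12a_n\pi_n$ for all $n$. By \eqref{eq:N}, $N(\rho_z)\ge n/2$ for all $n$, which is impossible since $\rho_z\in\Omega_\fin$. \done

\subsection{Proof of Theorem~\ref{thm:main}: (b) implies (c)}

Tameness gives $h(\Omega)<\infty$. Let $\bar h$ be the envelope for $F=\Omega$. Taking $\phi=0$ and $v=1$ in (b) shows that $\Omega$ has a maxent pdf $\pi^*$. By Fact~\ref{fact:center}, every maximizing sequence converges to $\pi^*$, so that
\begin{equation}\label{eq:star}
\bar h(\pi)<h(\pi^*)\ \text{ for }\pi\ne\pi^*,\qquad
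D(\rho\|\pi^*)\le h(\pi^*)-h(\rho)\ \text{ for }\rho\in\Omega_\fin .
\end{equation}

\emph{Step 1. Let $\phi:S\to\R$ be bounded below. If $v:=\inf_{\rho\in\Omega_c}\E_\rho[\phi]$ is finite and exceeds $v_0:=\inf_{\rho\in\Omega_\fin}\E_\rho[\phi]$, then the infimum over $\Omega_c$ is attained.}

The function $H(y)=\sup\{h(\rho):\rho\in\Omega_\fin,\ \E_\rho[\phi]\le y\}$ is finite and concave on $(v_0,\infty)$, hence continuous there. Since $H(y)\ge c$ for $y>v$, we get $H(v)\ge c$. By (b), applied after adding a constant to $\phi$, the supremum $H(v)$ is attained. The maximizer lies in $\Omega_c$ and has $\E[\phi]\le v$.

\emph{Step 2. Let $g:S\to\R$ be bounded below, with expectation bounded on every $\Omega_c$. Then}
\begin{equation}\label{eq:key}
\inf_{\rho\in\Omega_c}\E_\rho[g]\le\E_\pi[g]\qquad\text{whenever }\pi\in\cP\text{ and }c<\bar h(\pi).
\end{equation}

We may assume that $g\ge0$. If $\pi=\pi^*$, then $\pi\in\Omega_c$ and there is nothing to prove. Otherwise fix $t\in(0,1)$ and put
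\[
\pi_t=(1-t)\pi+t\pi^*,\qquad L=\bar h(\pi_t),\qquad\kappa=h(\pi^*)-L,\qquad B=\sup_{\rho\in\Omega_c}\E_\rho[g].
\]
Concavity gives $L\ge\bar h(\pi)>c$, and \eqref{eq:star} gives $\kappa>0$. Fix $w>0$ with $wB<t\kappa/2$, and let $0<\epsilon<\min(t\kappa/4,\,L-c)$. Put $K=\Omega_{L-\epsilon}$, so that $K\subseteq\Omega_c$ and $\pi_t\in\cl K$.

By \eqref{eq:FM} there is a $b\in\mathcal B$ with $\E_{\pi_t}[b]\le L+\epsilon$. Since $\E_{\pi^*}[b]\ge L+\kappa$,
\[
\E_\pi[b]\le L+\frac{\epsilon-t\kappa}{1-t}\le L+\epsilon-t\kappa .
\]
Consider any $\phi=b+wg'$ with $0\le g'\le g$. For $\rho\in K$ we have $\E_\rho[\phi]\ge h(\rho)\ge L-\epsilon$. On the other hand, approximating $\pi$ by members of $\Omega_c$ gives
\[
\inf_{\rho\in\Omega_\fin}\E_\rho[\phi]\le\E_\pi[b]+wB<L-\epsilon .
\]
By Step 1, $\E_\rho[\phi]$ attains its infimum over $K$.

The functions $f_k(\rho)=-\E_\rho[b+w\min(g,k)]$ are uniformly bounded on $K$. Each countable convex combination of them equals $-\E_\rho[b+wg']$ for some $0\le g'\le g$, and so attains its supremum on $K$. For a finite convex combination, $g'$ is bounded. Since $\pi_t\in\cl K$, the supremum is then at least $-\E_{\pi_t}[b+wg']\ge-\E_{\pi_t}[b+wg]$. Finally $f_k(\rho)\to-\E_\rho[b+wg]$. Fact~\ref{fact:simons} now gives the middle inequality in
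\[
L-\epsilon+w\inf_{\rho\in\Omega_c}\E_\rho[g]\ \le\ \inf_{\rho\in K}\E_\rho[b+wg]\ \le\ \E_{\pi_t}[b+wg]\ \le\ L+\epsilon+w\,\E_{\pi_t}[g].
\]
As $w$ does not depend on $\epsilon$, letting $\epsilon\to0$ yields $\inf_{\Omega_c}\E_\rho[g]\le\E_{\pi_t}[g]$. Since $\E_{\pi^*}[g]<\infty$, letting $t\to0$ proves \eqref{eq:key}.

\emph{Step 3. Each $\Omega_{c_0}$ is closed.}

Let $\pi\in\cl\Omega_{c_0}$ and $c<c_0$, so that $c<\bar h(\pi)$. Tameness and Fatou's lemma, applied along an a.e.\ convergent sequence, show that $\pi\in\cP_\fin$ and $\E_\pi|\phi_\gamma|<\infty$ for all $\gamma$.

For $M\ge1$, the function $g=-\min(\phi_\gamma,M)$ is admissible in Step 2, and its expectation is at least $-u_\gamma$ on $\Omega$. So $\E_\pi[\min(\phi_\gamma,M)]\le u_\gamma$. Letting $M\to\infty$ shows that $\pi\in\Omega$.

By \eqref{eq:star}, all members of $\Omega_\fin$ vanish off $S^*=\{\pi^*>0\}$. For $0<\epsilon<1$ and $M\ge1$, let
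\[
g=-\ln\min(\pi+\epsilon\pi^*,M)\ \text{ on }S^*,\qquad g=0\ \text{ elsewhere}.
\]
On $S^*$ we have $-\ln M\le g\le|\ln\pi^*|+\ln(1/\epsilon)$. Moreover
\[
\E_\rho|\ln\pi^*|\le\int\rho|\ln\rho|+D(\rho\|\pi^*)+2,
\]
which is bounded on every superlevel set by tameness and \eqref{eq:star}. So $g$ is admissible in Step 2. Since $\int_{S^*}e^{-g}\le1+\epsilon$, identity \eqref{eq:gibbs} gives $\E_\rho[g]\ge c-\epsilon$ on $\Omega_c$. Hence \eqref{eq:key} yields
\[
c-\epsilon\le\E_\pi[g]\le-\E_\pi[\ln\min(\pi,M)].
\]
Letting $M\to\infty$, $\epsilon\to0$ and $c\to c_0$ gives $h(\pi)\ge c_0$. \done

\subsection{Proof of Theorem~\ref{thm:main}: the remaining implications}

(c)$\Rightarrow$(a). Let $G$ be closed and convex and meet $\Omega_\fin$. By Fact~\ref{fact:center}, a maximizing sequence for $h$ in $\Omega_\fin\cap G$ converges. Its limit lies in $G$ and in $\Omega_c$ for every $c<h(\Omega\cap G)$. As $\Omega$ is proper, this limit is a maxent pdf of $\Omega\cap G$.

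(c)$\Rightarrow$(d). Tameness follows from (c)$\Rightarrow$(a)$\Rightarrow$(b). Since the $\Omega_c$ are closed, $\bar h=h$ on $\Omega_\fin$ and $\bar h=-\infty$ elsewhere. Now apply Proposition~\ref{prop:env}.

(d)$\Rightarrow$(c). Tameness gives $h(\Omega)<\infty$ and, by Fatou's lemma, $\cl\Omega_c\subseteq\cP_\fin$. For $\pi\in\cl\Omega_c$, Proposition~\ref{prop:env} gives $h(\pi)-\sigma_\Omega(\pi)\ge c$. So $\sigma_\Omega(\pi)<\infty$, whence $\pi\in\Omega_\fin$, $\sigma_\Omega(\pi)=0$ and $h(\pi)\ge c$. \done

\subsection{Proof of Theorem~\ref{thm:closed}}

Write $F$ in the form \eqref{eq:omega} with bounded $\phi_\gamma$. By the assumption on $h$, the family $F$ is proper and $N(\pi)=\int\pi\ln(1+1/\pi)$ is finite on it. If there were $\pi_n\in F$ with $N(\pi_n)\ge4^n$, then \eqref{eq:N} would make $N$ infinite at $\sum_n2^{-n}\pi_n\in F$. So $N$ is bounded on $F$. Hence $F$ is tame, $h(F)<\infty$, and $\cl F_c\subseteq F_\fin$.

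Condition (c) of Theorem~\ref{thm:main} is therefore equivalent to (iii), and (b) to (ii). Also, (iii) says that $\bar h=h$ on $F_\fin$, which by Proposition~\ref{prop:env} is (iv). Thus (i)--(iv) are equivalent. By \eqref{eq:gibbs} and the lower semicontinuity of $D$, (v) implies (iii).

Assume (iii). By \eqref{eq:FM}, the open subsets $\{(\pi,y):\E_\pi[b]<y\}$, $b\in\mathcal B$, of the separable metric space $F_\fin\times\R$ have union $\{(\pi,y):h(\pi)<y\}$. Countably many of them have the same union. So there are $b_1,b_2,\ldots\in\mathcal B$ with $h(\pi)=\inf_k\E_\pi[b_k]$ on $F_\fin$. With $r_k=r_{b_k}$ as in \eqref{eq:rb}, put
\[
r=\sum_{k\ge1}2^{-k}r_k,\qquad\psi=-\ln r,\qquad g_k={\bf 1}_{\{r_k>0\}}\ln\frac r{r_k}\ \ge\ -k\ln2 .
\]
Then $\psi$ is normalizable. Each $\pi\in F_\fin$ vanishes off $\{r_k>0\}$, and on that set $\psi=-\ln r_k-g_k$. So $h(\pi)\le\E_\pi[\psi]<\infty$, and \eqref{eq:rb} gives
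\[
\E_\pi[\psi]\ \le\ \E_\pi[b_k]-\E_\pi[g_k]\ \le\ \E_\pi[\psi]+\E_\pi[b_k]-h(\pi).
\]
Hence $\E_\pi[\psi]=\inf_k(\E_\pi[b_k]-\E_\pi[g_k])$ on $F_\fin$. Each term is upper semicontinuous by Fatou's lemma, and therefore so is the infimum. This proves (v). \done

\section{Jointly stable moment functions}\label{app:finite}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\Gamma$ have $m$ elements, and write $\bphi:S\to\R^m$ for the vector of moment functions.

(i)$\Rightarrow$(ii). We verify Theorem~\ref{thm:main}(d). Let $\Phi^+$ and $\Phi^-$ be the sums of the positive and of the negative parts of the $\phi_\gamma$. On each of the finitely many sets where the signs of the $\phi_\gamma$ are fixed, $\Phi^+-2\Phi^-$ equals $\blam\cdot\bphi$ for some $\blam\in\{1,2\}^m$. So $\Phi^+-2\Phi^-$ is normalizable, and hence so is $\Phi^+$. By \eqref{eq:gibbs} there is a constant $C$ such that, for all $\pi\in\Omega$,
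\[
h(\pi)\le\E_\pi[\Phi^+-2\Phi^-]+C\le\sum_\gamma u_\gamma-\E_\pi[\Phi^-]+C .
\]
Thus $\Omega$ is proper and $\E_\pi[\Phi^-]$ is bounded on $\Omega_c$. So is $\E_\pi[\Phi^+]\le\sum_\gamma u_\gamma+\E_\pi[\Phi^-]$. The pointwise inequality $-\pi\ln\pi\le\pi\Phi^++e^{-\Phi^+}$ bounds the integral of the positive part of $-\pi\ln\pi$ on $\Omega_c$, and $h\ge c$ then bounds that of the negative part. Hence $\Omega$ is tame.

For strictly positive $\blam$, the function $\blam\cdot(\bphi-\bu)$ lies in $\Psi(\Omega)$. Letting $\blam\to0$ gives $\sigma_\Omega=0$ on $\Omega_\fin$. Now let $\pi\in\cP_\fin\setminus\Omega$. If $\bphi$ is $\pi$--integrable, some constraint $\gamma$ is violated, and letting $\lambda_\gamma\to\infty$ gives $\sigma_\Omega(\pi)=+\infty$. If it is not, write
\[
\sum_\gamma\phi_\gamma=\tfrac23(\Phi^+-2\Phi^-)+\tfrac13(\Phi^++\Phi^-).
\]
The first term has expectation greater than $-\infty$ by Fact~\ref{fact:gibbs}, and the second has expectation $+\infty$. Again $\sigma_\Omega(\pi)=+\infty$.

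(ii)$\Rightarrow$(iii). The pdfs that vanish off $T$ form a closed convex set.

(iii)$\Rightarrow$(i). Suppose that $\int_Se^{-\blam\cdot\bphi}=\infty$ for some strictly positive $\blam$. We construct a support on which moments escape to infinity, by the mechanism known from \cite{Junk,HLT}. For $y\in\mathbb Z^m$ let $A_y=\{x\in S:\bphi(x)\in y+[0,1)^m\}$. If some $|A_y|=\infty$, uniform pdfs on subsets of $A_y$ have unbounded entropy and lie in $\Omega(y+(1,\dots,1))$, so (iii) fails.

Otherwise $\sum_y|A_y|e^{-\blam\cdot y}$ is a divergent series of finite terms. Since $\sum_{y\ne0}\|y\|^{-m-1}<\infty$, infinitely many $y$ satisfy $|A_y|\ge e^{\blam\cdot y}\|y\|^{-m-1}$. Choose distinct such points $y_j$ with $\|y_j\|\ge2^j$ and $y_j/\|y_j\|\to\theta$. Choose $B_j\subseteq A_{y_j}$ with
\[
|B_j|=e^{\blam\cdot y_j}\|y_j\|^{-m-1},
\]
and let $T=\bigcup_jB_j$. Then $\int_T(1+\|\bphi\|)e^{-\blam\cdot\bphi}<\infty$. So the pdf $q={\bf 1}_Te^{-\blam\cdot\bphi}/Z$ has a moment vector $\mu=\E_q[\bphi]$ and finite entropy $\blam\cdot\mu+\ln Z$. For every pdf $\pi$ on $T$ that integrates $\bphi$,
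\begin{equation}\label{eq:T}
h(\pi)=\blam\cdot\E_\pi[\bphi]+\ln Z-D(\pi\|q).
\end{equation}

Let $\mathcal M$ be the convex set of moment vectors of those such $\pi$ that have finite entropy. For $z\in\mathcal M$, let $W(z)$ be the supremum of their entropies at moment vector $z$. The function $W$ is concave and, by \eqref{eq:T}, finite. So it is continuous on the relative interior of $\mathcal M$.

The point $\mu$ lies in this relative interior. Indeed, the vectors $\E_q[(1+k)\bphi]$, over functions $k$ with $|k|\le1$ and $\E_q[k]=0$, form a convex set $\mathcal M'\subseteq\mathcal M$ that is symmetric about $\mu$. If a vector $e$ is orthogonal to $\mathcal M'-\mu$, then $e\cdot\bphi$ is a.e.\ constant on $T$, so $e$ is orthogonal to $\mathcal M-\mu$. Thus $\mathcal M'$ and $\mathcal M$ have the same affine hull, which proves the assertion.

For $0<s<1$ put $t_j=s/\|y_j\|$ and $\pi_j=(1-t_j)q+t_j{\bf 1}_{B_j}/|B_j|$. The moment vectors of the $\pi_j$ lie in $\mathcal M$ and converge to $\bu:=\mu+s\theta$. So $\bu$ is in the affine hull of $\mathcal M$, and we fix $s$ so small that $\bu$ is in the relative interior. By concavity,
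\[
h(\pi_j)\ge(1-t_j)h(q)+t_j\ln|B_j|\longrightarrow\blam\cdot\bu+\ln Z .
\]
Hence $W(\bu)\ge\blam\cdot\bu+\ln Z$.

The family in (iii) for this $T$ and $\bu$ has members of finite entropy, and a maxent pdf $\pi$ of it would satisfy $h(\pi)\ge\blam\cdot\bu+\ln Z$. Since $\blam$ is strictly positive, \eqref{eq:T} would force both $\pi=q$ and $\E_\pi[\bphi]=\bu$. But $\mu\ne\bu$. So (iii) fails.

It remains to prove \eqref{eq:exp}. Let $\pi$ be the maxent pdf of $\Omega(\bu)$. Let $k$ be bounded, with $\E_\pi[k]=0$ and $\E_\pi[k\phi_\gamma]\le0$ for every constraint active at $\pi$. For small $t>0$, the pdf $\pi(1+tk)$ is feasible and has entropy $h(\pi)+t\,\E_\pi[-k\ln\pi]+O(t^2)$. So $\E_\pi[-k\ln\pi]\le0$. Farkas' lemma, applied to these finitely many linear functionals of $k$, gives $-\ln\pi=\alpha+\sum_\gamma\lambda_\gamma\phi_\gamma$ a.e.\ on $S_{ME}=\{\pi>0\}$, with $\lambda_\gamma\ge0$ and $\lambda_\gamma=0$ for inactive constraints. By Fact~\ref{fact:center}, $D(\rho\|\pi)<\infty$ for all $\rho\in\Omega_\fin$, which gives the assertion on supports. \done

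\subsection{Proof of Corollary~\ref{cor:count}}

Assume (i). Choose $\lambda_\gamma>0$ with $U=\sum_\gamma\lambda_\gamma|u_\gamma|<\infty$, and let $\psi=\sum_\gamma\lambda_\gamma\phi_\gamma$. The family $\Omega$ is closed, and $0\le\E_\pi[\psi]\le U$ on it. Every $(\psi-U)/k$ is normalizable. So Theorem~\ref{thm:closed} applies as in Remark~\ref{rem:IM}.

Conversely, suppose that $\psi=\sum_\gamma\lambda_\gamma\phi_\gamma$ is not normalizable for some $\lambda_\gamma>0$. Apply Theorem~\ref{thm:finite} to the single function $\psi$ on $\{\psi<\infty\}$. It gives $T$ and $v$ such that $G=\{\pi:\pi=0\text{ off }T,\ \E_\pi[\psi]\le v\}$ has a member of finite entropy but no maxent pdf. The set $G$ is closed and convex, and it is contained in $\Omega(\bu)$ for $u_\gamma=v/\lambda_\gamma$. So (ii) fails. \done

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{fact}[{Log--concave projection \cite[Theorem~2.2, Remark~2.3]{DSS}}]\label{fact:dss}
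Let $\pi$ be a pdf with $\E_\pi\|x\|<\infty$. Among upper semicontinuous concave functions $\ell:\R^d\to[-\infty,\infty)$ that tend to $-\infty$ at infinity, $\E_\pi[\ell]-\int e^\ell$ has a unique maximizer, and the maximum is finite. For this maximizer, $\hat\pi=e^\ell$ is a pdf that vanishes off the closed convex support of $\pi$, and $\E_{\hat\pi}[f]\le\E_\pi[f]$ for every convex $f:\R^d\to(-\infty,\infty]$.
\end{fact}

Replacing the maximizer $\ell$ by $t\ell$ and differentiating at $t=1$ gives $\E_\pi[\ell]=\E_{\hat\pi}[\ell]$. Hence, if also $\pi\in\cP_\fin$,
\begin{equation}\label{eq:lc}
h(\hat\pi)=h(\pi)+D(\pi\|\hat\pi)<\infty .
\end{equation}

\begin{fact}[Consequence of Borell's lemma \cite{Borell}]\label{fact:borell}
There is an absolute constant $C_0$ such that $\E_\pi\|x\|^2\le C_0(\E_\pi\|x\|)^2$ for every log--concave pdf $\pi$.
\end{fact}

The boundary of $S$ is a null set, so we take $S$ open. By adding the constraint $\E[0]\le0$ we may take $\Gamma$ nonempty. Extend $\phi_\gamma$ to $\R^d$ as the supremum of the affine functions that lie below it on $S$. The extension is convex, agrees with $\phi_\gamma$ on $S$, and is $+\infty$ off $\cl S$. Let $C_\gamma$ be the nonempty convex set of slopes of these affine minorants.

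(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Consider two possible properties of a unit vector $v$.
\begin{itemize}
\item[(A)] For every $\gamma$, $\xi\cdot v\le0$ for all $\xi\in C_\gamma$. Then $\phi_\gamma(x+tv)\le\phi_\gamma(x)$ for $t\ge0$.
\item[(B)] For every $\gamma$, $\xi\cdot v$ takes a single value $a_\gamma$ on $C_\gamma$. Then $\phi_\gamma(x+tv)=\phi_\gamma(x)+ta_\gamma$ for $t\in\R$.
\end{itemize}
Suppose that $v$ has one of them. Split some $\pi\in\Omega_\fin$ as $p\pi'+(1-p)\pi''$, where $0<p<1$ and $\pi'$ has bounded support. Replace $\pi'$ by the average of $n$ disjointly supported translates of it by $t_1v,\dots,t_nv$. In case (A) take all $t_i\ge0$, and in case (B) take $\sum_it_i=0$.

The translates are carried by $\cl S$, because the extended $\phi_\gamma$ stay finite on them. They integrate each $\phi_\gamma$, by the relations above and an affine minorant. No moment of the mixture has increased, so the new pdf lies in $\Omega_\fin$. Its entropy is at least $p(h(\pi')+\ln n)+(1-p)h(\pi'')$. For large $n$ this contradicts (ii).

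So no unit vector has either property. By compactness of the sphere, the same is true with $\Gamma$ replaced by some finite nonempty subset $\Gamma'$. Failure of (A) means that the sets $C_\gamma$, $\gamma\in\Gamma'$, generate $\R^d$ as a convex cone. Failure of (B) means that the sets $C_\gamma-C_\gamma$ span $\R^d$.

In what follows, sums run over $\Gamma'$. Pick $\xi_\gamma$ in the relative interior of $C_\gamma$, and write $-\sum\xi_\gamma=\sum\mu_\gamma\xi'_\gamma$ with $\mu_\gamma\ge0$ and $\xi'_\gamma\in C_\gamma$. By convexity,
\[
\sum(1+\mu_\gamma)C_\gamma\ \supseteq\ \sum(C_\gamma+\mu_\gamma\xi'_\gamma)=\sum(C_\gamma-\xi_\gamma),
\]
and the last set is a neighborhood of $0$. Hence, for some $\delta>0$, the function $\sum(1+\mu_\gamma)\phi_\gamma$ has affine minorants whose slopes are $\pm\delta$ times each coordinate vector. This gives (iii).

(iii)$\Rightarrow$(i). By (iii), $\E_\pi\|x\|$ is bounded on $\Omega$. So \eqref{eq:gibbs} shows that $\Omega$ is proper and $h(\Omega)<\infty$. If $\pi\in\Omega_\fin$, then $\hat\pi\in\Omega_\fin$ by Fact~\ref{fact:dss}, the negative part of each $\phi_\gamma$ being controlled by an affine minorant. By \eqref{eq:lc} there is therefore a maximizing sequence $(\rho_n)$ of log--concave members of $\Omega_\fin$. It converges to a pdf $r$ by Fact~\ref{fact:center}, and its second moments are bounded by some $C_1$ by Fact~\ref{fact:borell}.

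Consequently the means of the $\rho_n$ converge to that of $r$. Fatou's lemma, applied to $\phi_\gamma$ minus an affine minorant, shows that $r\in\Omega$. By Theorems~\ref{thm:finite} and~\ref{thm:main}, the family $\{\pi:\E_\pi\|x\|^2\le C_1\}$ has closed entropy superlevel sets. Hence $r\in\cP_\fin$ and $h(r)\ge h(\Omega)$, so $r$ is the maxent pdf.

Finally $h(\hat r)\le h(r)$, so \eqref{eq:lc} gives $r=\hat r$. Thus $r$ is log--concave. \done

\begin{thebibliography}{99}

\bibitem{IM} P.~Ishwar and P.~Moulin, ``On the existence and characterization of the maxent distribution under general moment inequality constraints,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, pp.~3322--3333, 2005; arXiv:cs/0506013.

\bibitem{Cs75} I.~Csisz\'ar, ``I--divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, pp.~146--158, 1975.

\bibitem{Cs84} I.~Csisz\'ar, ``Sanov property, generalized I--projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, pp.~768--793, 1984.

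\bibitem{Top} F.~Tops{\o}e, ``Information theoretical optimization techniques,'' \emph{Kybernetika}, vol.~15, pp.~8--27, 1979.

\bibitem{HT} P.~Harremo\"es and F.~Tops{\o}e, ``Maximum entropy fundamentals,'' \emph{Entropy}, vol.~3, pp.~191--226, 2001.

\bibitem{CM} I.~Csisz\'ar and F.~Mat\'u\v{s}, ``Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities,'' \emph{Kybernetika}, vol.~48, pp.~637--689, 2012; arXiv:1202.0666.

\bibitem{Junk} M.~Junk, ``Maximum entropy for reduced moment problems,'' \emph{Math. Models Methods Appl. Sci.}, vol.~10, pp.~1001--1025, 2000.

\bibitem{HLT} C.~D. Hauck, C.~D. Levermore, and A.~L. Tits, ``Convex duality and entropy-based moment closures: characterizing degenerate densities,'' \emph{SIAM J. Control Optim.}, vol.~47, pp.~1977--2015, 2008.

\bibitem{Leo} C.~L\'eonard, ``Entropic projections and dominating points,'' \emph{ESAIM Probab. Stat.}, vol.~14, pp.~343--381, 2010; arXiv:0711.0206.

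\bibitem{Tabri} R.~V. Tabri, ``The information projection in moment inequality models: existence, dual representation, and approximation,'' arXiv:2107.07140, 2021.

\bibitem{God} M.~Godavarti, ``Convergence of differential entropies -- II,'' arXiv:2602.13493, 2026.

\bibitem{Shi} M.~E. Shirokov, ``Entropic characteristics of subsets of states,'' arXiv:quant-ph/0510073, 2005.

\bibitem{James} R.~C. James, ``Weakly compact sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~113, pp.~129--140, 1964.

\bibitem{Simons} S.~Simons, ``A convergence theorem with boundary,'' \emph{Pacific J. Math.}, vol.~40, pp.~703--708, 1972.

\bibitem{JST} E.~Jouini, W.~Schachermayer, and N.~Touzi, ``Law invariant risk measures have the Fatou property,'' \emph{Adv. Math. Econ.}, vol.~9, pp.~49--71, 2006.

\bibitem{SR} J.~Saint Raymond, ``Weak compactness and variational characterization of the convexity,'' \emph{Mediterr. J. Math.}, vol.~10, pp.~927--940, 2013.

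\bibitem{PT} P.~P\'erez-Aros and L.~Thibault, ``Weak compactness of sublevel sets in complete locally convex spaces,'' \emph{J. Convex Anal.}, vol.~26, pp.~739--751, 2019.

\bibitem{DSS} L.~D\"umbgen, R.~Samworth, and D.~Schuhmacher, ``Approximation by log-concave distributions, with applications to regression,'' \emph{Ann. Statist.}, vol.~39, pp.~702--730, 2011.

\bibitem{Pinsker} M.~S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. San Francisco: Holden-Day, 1964. For the constant $1/2$ in Pinsker's inequality, see T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006, Lemma~11.6.1.

\bibitem{Borell} C.~Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.}, vol.~12, pp.~239--252, 1974.

\end{thebibliography}
\end{document}
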